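# A SHORT PROOF OF YUAN'S CONVERGENCE THEOREM FOR A VISCOSITY METHOD WITH TWO PROJECTION STEPS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give an elementary proof of Yuan's strong convergence theorem for a viscosity method in a real Hilbert space. The method seeks a common fixed point of finitely many nonexpansive mappings that also solves a variational inequality for a relaxed $(u,v)$-cocoercive, $\mu$-Lipschitz mapping. As in that theorem, we assume that such a point exists, that $v>u\mu^2$, and that the step sizes stay in a compact subinterval of $(0,2(v-u\mu^2)/\mu^2)$. The proof rests on one linear inequality for the distance to a solution, and it needs no preliminary bound on the iterates, no asymptotic regularity and no weak convergence. It also shows that several of the original control conditions can be omitted.

*Key words and phrases.* variational inequality; relaxed cocoercive mapping; $W$-mapping; viscosity method; elementary proof.

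## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, we write $VI(C,A)$ for the set of points $q\in C$ that satisfy the variational inequality

$$\langle Aq,\,y-q\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

The fixed point set of a mapping $T$ is written $F(T)$.

Yuan [9] studied the approximation of a solution of (1.1) that is also fixed by given nonexpansive mappings $T_1,\dots,T_N:C\to C$. These mappings enter through the $W$-mappings $W_n:C\to C$ (see [2]), which are built from weights $\lambda_{n,i}\in(0,1)$ by

$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I\quad(1\le i\le N),\qquad W_n=U_{n,N}. \tag{1.2}$$

Theorem 3.1 of [9], restated below as Corollary 3.2, gives strong convergence of the scheme (3.1) when $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz with $v>u\mu^2$, a common solution exists, and six control conditions hold. Its proof has seven steps. It uses lemmas of Suzuki, Opial and Xu, the description of $F(W_n)$, an estimate for the dependence of $W_n$ on its weights, and Rockafellar's theorem on maximal monotonicity.

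The condition $v>u\mu^2$ is known to be strong. Saeidi [5, Proposition 1] observed that it makes $P_C(I-sA)$ a contraction for $0<s<2(v-u\mu^2)/\mu^2$, so that $VI(C,A)$ is a single point. Contraction estimates of this kind had already been used by Verma [7] and by Noor and Huang [4] to prove convergence of projection schemes without a viscosity term.

The closest earlier simplifications that we know are those of Agarwal, Soori and O'Regan [1, 6], who treat related viscosity schemes. They follow the original proofs as far as the relation $\|Ax_n-Aq\|\to0$, or its analogue for an auxiliary sequence, and then finish with the inequality $\|Ax-Ay\|\ge(v-u\mu^2)\|x-y\|$. Applied to [9], this shortcut removes Steps 5–7. It still needs Steps 1, 2 and 4, and with them Suzuki's lemma and the comparison of $W_{n+1}$ with $W_n$.

The proof below dispenses with those steps too. We carry the contraction factor through one full iteration and treat the viscosity term as an error. For any common solution $q$, this gives

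$$\|x_{n+1}-q\|\le(1-\delta\gamma_n)\|x_n-q\|+\alpha_n\|f(q)-q\|$$

with a constant $\delta>0$, and the whole theorem follows from this inequality. The ingredients are not new: the contraction estimate is the one in [5], and the closing argument is the usual one for scalar recursions, as in Xu [8]. Our contribution is to show that they suffice. Both are proved here, and the only outside facts used are two basic properties of $P_C$.

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $A:C\to H$ is called

- (i) *$\mu$-Lipschitz*, where $\mu>0$, if $\|Ax-Ay\|\le\mu\|x-y\|$ for all $x,y\in C$. It is *nonexpansive* if this holds with $\mu=1$, and a *contraction* if it holds with some $\mu<1$;
- (ii) *relaxed $(u,v)$-cocoercive*, where $u,v>0$, if
$$\langle Ax-Ay,\,x-y\rangle\ge -u\|Ax-Ay\|^2+v\|x-y\|^2,\quad\forall x,y\in C.$$

When $A$ has both properties, substituting (i) into (ii) gives

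$$\langle Ax-Ay,\,x-y\rangle\ge (v-u\mu^2)\|x-y\|^2,\quad\forall x,y\in C. \tag{2.1}$$

The two properties of the projection that we need can be found in [3, Chapters 3 and 4]. First, $P_C$ is nonexpansive on $H$. Second, a point $z\in C$ equals $P_Cx$ exactly when $\langle x-z,\,y-z\rangle\le0$ for all $y\in C$. Taking $z=q$ and $x=q-sAq$ in the second property, we obtain

$$q=P_C(q-sAq),\quad\forall q\in VI(C,A),\ \forall s>0. \tag{2.2}$$

## 3. MAIN RESULT

We state the theorem under the conditions that the proof uses. They are weaker than those of [9].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $A:C\to H$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz with $v>u\mu^2$, that $f,T_1,\dots,T_N:C\to C$ are nonexpansive, and that*

$$\Omega=\bigcap_{i=1}^N F(T_i)\cap VI(C,A)\ne\emptyset.$$

*With $W_n$ as in (1.2) and any $x_1\in C$, define*

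$$\begin{cases} y_n=P_C(x_n-s_nAx_n),\\ \rho_n=P_C(y_n-r_nAy_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\rho_n,\quad n\ge1,\end{cases} \tag{3.1}$$

*where*

- (H1) *$\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;*
- (H2) *$\sum_{n=1}^\infty\gamma_n=\infty$ and $\alpha_n/\gamma_n\to0$;*
- (H3) *$r_n,s_n\in[a,b]$ for constants $0<a\le b<2(v-u\mu^2)/\mu^2$.*

*Then $\Omega$ consists of one point $q$, and $\|x_n-q\|\to0$. In particular, $q=P_\Omega f(q)$, and $q$ is the only point of $\Omega$ satisfying*

$$\langle (I-f)q,\,p-q\rangle\ge0,\quad\forall p\in\Omega. \tag{3.2}$$

*Proof.* Put $\eta=v-u\mu^2$. By (H3), we can choose $\delta\in(0,1)$ with $\delta\le a(2\eta-b\mu^2)$. Take any $q\in\Omega$, and write $d_n=\|x_n-q\|$ and $D=\|f(q)-q\|$.

*Step 1.* $\|W_n\rho_n-q\|\le(1-\delta)d_n$. Let $x\in C$ and $s\in[a,b]$. By (2.2), the nonexpansivity of $P_C$, (2.1) and the Lipschitz condition,

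$$\begin{aligned}\|P_C(x-sAx)-q\|^2&\le\|(x-q)-s(Ax-Aq)\|^2\\&\le(1-2s\eta+s^2\mu^2)\|x-q\|^2\le(1-\delta)\|x-q\|^2.\end{aligned}$$

Applying this to both projections in (3.1) shows that $\rho_n$ lies in the convex set

$$B_n=\{z\in C:\|z-q\|\le(1-\delta)d_n\}.$$

Each $T_i$ is nonexpansive and fixes $q$, so it maps $B_n$ into itself. By (1.2) and induction on $i$, every $U_{n,i}\rho_n$ lies in $B_n$. In particular, $W_n\rho_n\in B_n$.

*Step 2.* $d_n\to0$. Since $\|f(x_n)-q\|\le d_n+D$, Step 1 and (H1) give

$$d_{n+1}\le\alpha_n(d_n+D)+\beta_nd_n+\gamma_n(1-\delta)d_n=(1-\delta\gamma_n)d_n+\alpha_nD. \tag{3.3}$$

Let $\varepsilon>0$. By (H2), there is an $m$ such that $\alpha_nD\le\delta\gamma_n\varepsilon$ for all $n\ge m$. The factors $1-\delta\gamma_k$ are positive, so for $n\ge m$ we obtain from (3.3)

$$d_{n+1}-\varepsilon\le(1-\delta\gamma_n)(d_n-\varepsilon)\le\dots\le(d_m-\varepsilon)\prod_{k=m}^n(1-\delta\gamma_k).$$

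The product is at most $\exp(-\delta\sum_{k=m}^n\gamma_k)$, which tends to $0$ by (H2). Thus $\limsup_n d_n\le\varepsilon$ for every $\varepsilon>0$, and so $d_n\to0$.

Finally, $q\in\Omega$ was arbitrary and $\{x_n\}$ has only one limit, so $\Omega=\{q\}$. Hence $P_\Omega f(q)=q$, and (3.2) holds because $p=q$ is the only case. $\square$

**Corollary 3.2** (Yuan [9, Theorem 3.1]). *Let $H$, $C$, $A$, $T_1,\dots,T_N$ and $\Omega$ be as in Theorem 3.1, and let $f:C\to C$ be a contraction. Define $\{x_n\}$ by (3.1), where $x_1\in C$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and*

- (C1) *$\alpha_n+\beta_n+\gamma_n=1$;*
- (C2) *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*
- (C3) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (C4) *$r_{n+1}-r_n\to0$ and $s_{n+1}-s_n\to0$;*
- (C5) *$r_n,s_n\in[a,b]$ for constants $0<a\le b<2(v-u\mu^2)/\mu^2$;*
- (C6) *all $\lambda_{n,i}$ lie in a fixed interval $[c,d]\subset(0,1)$, and $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for each $i$.*

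*Then $\{x_n\}$ converges strongly to the point $q=P_\Omega f(q)$, which is the unique solution of (3.2) in $\Omega$.*

*Proof.* Conditions (C1) and (C5) give (H1) and (H3). By (C1)–(C3), we have $\alpha_n\to0$ and $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$, which gives (H2). $\square$

**Remark 3.3.** In Corollary 3.2 one may therefore omit (C4), (C6), the divergence of $\sum\alpha_n$ and the condition $\liminf_n\beta_n>0$, and $f$ need only be nonexpansive. The proof does depend on $v>u\mu^2$. It does not extend to arbitrary cocoercive mappings, for which (1.1) can have many solutions.

**Remark 3.4.** The proof also gives an error bound. If, in Theorem 3.1, $\gamma_n\ge\gamma>0$ for all $n$, then iterating (3.3) yields

$$\|x_{n+1}-q\|\le(1-\delta\gamma)^n\|x_1-q\|+\|f(q)-q\|\sum_{k=1}^n(1-\delta\gamma)^{n-k}\alpha_k.$$
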